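# On ε-solutions for robust fractional optimization problems with monotone Lipschitz criteria and coupled uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ε-solutions of the problem of minimizing a nondecreasing 1-Lipschitz function of $k$ worst-case convex/concave ratios under uncertain convex constraints. A numerator and its denominator may share their uncertain parameter. Under the closed convex cone condition, we extend the ε-optimality and ε-duality theorems of Lee and Lee to this nonconvex problem. If the ratios are bounded and the denominators are comparable, then one finite family of multipliers recognizes the ε-solutions, up to a normalized error $\eta$, for all such criteria at once. We determine the worst-case size of the family up to a factor $c^{k-1}$, with $c$ absolute. Its order is $\eta^{-(k-1)/2}$ for separate uncertainty and $\eta^{-(k-1)}$ when a fixed amount of coupling is allowed. For one ratio, we lower the constant in the ε-strong duality theorem from $2\epsilon$ to the optimal $\epsilon$, and we answer a question of Lee and Lee by an example.

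**MSC:** Primary 90C32; 90C46; secondary 90C26; 90C29

**Keywords:** fractional programming under uncertainty; approximate solutions; monotone criteria; strong duality; robust optimization

## 1 Introduction

In a robust fractional problem with several ratios, a decision is judged by the worst-case values of those ratios, and it must satisfy the constraints for every value of the uncertain data.

Multiplier rules for ε-solutions of convex programs go back to [2]. Robust duality was developed for convex programs in [3] and for fractional programs in [4]. Lee and Lee [1] proved ε-optimality and ε-duality theorems for one uncertain ratio whose numerator and denominator have separate parameters. Later work treats semi-infinite constraints [5], approximate efficiency for several ratios [6], exact characterizations of robust duality [7], and dependent uncertainty in one ratio [8].

A multiplier in these fractional theorems rules out one level of the ratio, or one vector of levels. This is not enough for a general function of several ratios, and already their sum is NP-hard to minimize [9]. The grid method of [10] reduces the task to $O(\eta^{-(k-1)})$ level vectors at accuracy $\eta$; see [11, 12] for related approximation schemes. The exponent $(k-1)/2$ is classical in the approximation of convex bodies [13, 14], and approximation of convex Pareto sets by convex combinations is studied in [15]. The set of attainable levels of several ratios, however, need not be convex.

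Our aim is to extend the theorems of [1] to monotone Lipschitz functions of several ratios, with the optimal number of multipliers.

Call $\Phi:\mathbb R^k_+\to\mathbb R$ a *criterion* if it is nondecreasing in each variable and 1-Lipschitz for the maximum norm. Examples are the mean, the maximum, the minimum, any order statistic, and $\max_j(s_j-c_j)$. No convexity or smoothness of $\Phi$ is assumed. The problem is

$$
\text{(RFP)}\qquad \min\ \Phi(R(x))\quad\text{s.t.}\quad h_i(x,w_i)\le0\ \ \forall w_i\in\mathcal W_i,\ i\in I,\qquad x\in C,
$$

where $R=(R_1,\dots,R_k)$ and

$$
R_j(x)=\max_{u\in\mathcal U_j}\frac{f_j(x,u)}{g_j(x,u)}.
$$

The following assumptions hold throughout.

- The set $C\subset\mathbb R^n$ is closed and convex, $I$ is any index set, and each $\mathcal W_i$ is nonempty.
- Each $\mathcal U_j\subset\mathbb R^p$ is nonempty and compact, and $f_j,g_j:\mathbb R^n\times\mathcal U_j\to\mathbb R$ are continuous.
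- The functions $f_j(\cdot,u)$, $-g_j(\cdot,u)$ and $h_i(\cdot,w_i)$ are finite and convex on $\mathbb R^n$.
- We have $f_j\ge0$ and $g_j>0$ on $C\times\mathcal U_j$, and the feasible set $A$ is nonempty.

Write $\operatorname{val}(\Phi)=\inf_{x\in A}\Phi(R(x))$. For $\epsilon\ge0$, a point $\bar x\in A$ is an *ε-solution* if $\Phi(R(\bar x))\le\operatorname{val}(\Phi)+\epsilon$.

Following the parametric method of [16], we put, for $t\ge0$,

$$
D_j(x,t)=\max_{u\in\mathcal U_j}\{f_j(x,u)-t g_j(x,u)\},\qquad F_j(x)=\max_{u\in\mathcal U_j}f_j(x,u),\qquad G_j(x)=\min_{u\in\mathcal U_j}g_j(x,u).
$$

The uncertainty is *separate* if each $\mathcal U_j$ is a product of two sets, with $f_j$ depending only on the first factor and $g_j$ only on the second. Then $D_j(\cdot,t)=F_j-tG_j$, and $R_j=F_j/G_j$ on $C$. The problem of [1] has separate uncertainty, $k=1$ and $\Phi(s)=s$.

Our quantitative results use constants $\rho>0$ and $L,\theta\ge0$ such that

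$$
\text{(H)}\qquad R_j(x)\le\rho,\qquad G_j(x)\le e^LG_l(x),\qquad \frac{F_j(x)}{G_j(x)}\le e^\theta R_j(x)\qquad(x\in A;\ j,l=1,\dots,k).
$$

Such constants exist if $A$ is compact. The number $\theta$ measures coupling, and separate uncertainty allows $\theta=0$. For $0<\eta\le1$, let

$$
\Lambda=\min\left\{\sqrt{\frac{1+L}{\eta}}+\frac\theta\eta,\ \frac1\eta\right\}.\tag{1}
$$

The main result is Theorem 3.2. Under (H) and the cone condition of [1], at most $(7000\Lambda)^{k-1}$ multipliers recognize the ε-solutions within an error $\rho\eta$. The same multipliers work for every $\Phi$ and every $\epsilon$, and the bound does not involve $n$, $p$ or $I$. Thus, for separate uncertainty and fixed $L$, the exponent of the grid method is halved. Theorem 3.3 shows that this test can require $(\Lambda/512)^{k-1}$ multipliers when $k\ge2$ and $\eta\le1/4$. These results concern the existence and size of certificates; we claim no running time for finding them.

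Section 4 gives the duality theorems. It also sharpens Theorems 4.1 and 4.2 of [1] and settles the question in Remark 4.1 of that paper.

## 2 Preliminaries

Inequalities between vectors, including strict ones, are meant in every coordinate, and $\mathbf 1=(1,\dots,1)$. We write $q^*$ for the conjugate of $q$, $\delta_C$ for the indicator function of $C$, and $\operatorname{co}$ for the convex hull. For $\epsilon\ge0$,

$$
\partial_\epsilon q(y)=\{v: q(x)\ge q(y)+\langle v,x-y\rangle-\epsilon\ \ \forall x\},\qquad N_C^\epsilon(y)=\partial_\epsilon\delta_C(y)\quad(y\in C).
$$

The letter $w$ denotes an element of $\prod_i\mathcal W_i$, and $\lambda$ a nonnegative family $(\lambda_i)_{i\in I}$ of finite support. Sums over $i$ run over this support. The cone condition of [1] is

$$
\text{(CQ)}\qquad K:=\bigcup_{w,\lambda}\operatorname{epi}\Big(\sum_i\lambda_ih_i(\cdot,w_i)\Big)^*+\operatorname{epi}\delta_C^*\quad\text{is closed and convex.}
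$$

**Proposition 2.1** [17] *Let $q_1,\dots,q_l:\mathbb R^n\to\mathbb R$ be convex, $y\in C$ and $\epsilon\ge0$. Then $\partial_\epsilon(\sum_jq_j+\delta_C)(y)$ is the union of the sets $\sum_j\partial_{\epsilon_j}q_j(y)+N_C^{\epsilon_0}(y)$ over all $\epsilon_0,\dots,\epsilon_l\ge0$ with sum $\epsilon$.*

**Proposition 2.2** [1, 3] *Assume (CQ). If $q:\mathbb R^n\to\mathbb R$ is convex and $q\ge0$ on $A$, then $q+\sum_i\lambda_ih_i(\cdot,w_i)\ge0$ on $C$ for some $w,\lambda$.*

The argument in [1] needs neither that $C$ be a cone nor that $I$ be finite. The conjugate formulas for sums and suprema give $\operatorname{epi}\delta_A^*=\operatorname{cl}\operatorname{co}K=K$. Hence $(0,0)\in\operatorname{epi}(q+\delta_A)^*=\operatorname{epi}q^*+K$. For some $w,\lambda$, therefore, the functions $q$, $\sum_i\lambda_ih_i(\cdot,w_i)$ and $\delta_C$ have affine minorants with sum zero.

**Proposition 2.3** [18] *Let $q_1,\dots,q_k$ be finite convex functions on a nonempty convex set $X$. If no $x\in X$ has $q_j(x)<0$ for all $j$, then $\sum_j\alpha_jq_j\ge0$ on $X$ for some $\alpha\in\mathbb R^k_+\setminus\{0\}$.*

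**Proposition 2.4** [19] *Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $\psi:X\times X\to\mathbb R$ be continuous in its first variable and convex in its second, with $\psi(x,x)=0$. Then some $x\in X$ satisfies $\psi(x,y)\ge0$ for all $y\in X$.*

The next lemma relates the ratios to the parametric functions. Put

$$
[z]_\theta=\max\{z,e^\theta z\}\qquad(z\in\mathbb R).
$$

This function is piecewise linear, with slopes $1$ and $e^\theta$.

**Lemma 2.1** *Let $x\in A$ and $t\ge0$. Then $D_j(x,t)$ has the same sign as $R_j(x)-t$. Under (H),*

$$
D_j(x,t)\le G_j(x)\,[R_j(x)-t]_\theta.\tag{2}
$$

*Proof* The first assertion holds because $g_j>0$ and the maxima are attained. Put $s=R_j(x)$. If $t\ge s$, then for each $u$,

$$
f_j(x,u)-tg_j(x,u)\le(s-t)g_j(x,u)\le(s-t)G_j(x).
$$

Let $t<s$. The function $D_j(x,\cdot)$ is convex, with $D_j(x,0)=F_j(x)$ and $D_j(x,s)=0$. Hence $D_j(x,t)\le(1-t/s)F_j(x)\le e^\theta G_j(x)(s-t)$. □

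**Lemma 2.2** *Let $q_1,\dots,q_l:\mathbb R^n\to\mathbb R$ be convex and $y\in C$. Then $\sum_jq_j\ge0$ on $C$ if and only if there are $\epsilon_0,\dots,\epsilon_l\ge0$ with*

$$
0\in\sum_{j=1}^l\partial_{\epsilon_j}q_j(y)+N_C^{\epsilon_0}(y),\qquad \sum_{j=0}^l\epsilon_j\le\sum_{j=1}^lq_j(y).
$$

*The last relation can be taken to be an equality.*

*Proof* If $\sum_jq_j\ge0$ on $C$, then $0\in\partial_\gamma(\sum_jq_j+\delta_C)(y)$ for $\gamma=\sum_jq_j(y)\ge0$, and Proposition 2.1 applies. For the converse, add the subgradient inequalities. □

## 3 ε-Optimality theorems

A *multiplier* is a tuple $(\alpha,t,w,\lambda)$, with $\alpha\in\mathbb R^k_+\setminus\{0\}$ and $t\in\mathbb R^k_+$, such that

$$
\sum_j\alpha_jD_j(x,t_j)+\sum_i\lambda_ih_i(x,w_i)\ge0\qquad\text{for all }x\in C.\tag{3}
$$

Fix any $y\in C$. By Lemma 2.2, (3) holds exactly when there are nonnegative numbers $\epsilon_0,\epsilon_j,\epsilon_i'$ with

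$$
0\in\sum_j\partial_{\epsilon_j}\big(\alpha_jD_j(\cdot,t_j)\big)(y)+\sum_i\partial_{\epsilon'_i}\big(\lambda_ih_i(\cdot,w_i)\big)(y)+N_C^{\epsilon_0}(y),\tag{4}
$$

$$
\epsilon_0+\sum_j\epsilon_j+\sum_i\epsilon_i'\le\sum_j\alpha_jD_j(y,t_j)+\sum_i\lambda_ih_i(y,w_i).\tag{5}
$$

We begin with a Farkas lemma for level vectors.

**Lemma 3.1** *Assume (CQ), and let $t\in\mathbb R^k_+$. A multiplier $(\alpha,t,w,\lambda)$ exists if and only if no $x\in A$ satisfies $R(x)<t$.*

*Proof* By Lemma 2.1, $R(x)<t$ means that $D_j(x,t_j)<0$ for all $j$. Such a feasible point contradicts (3). If there is none, apply Proposition 2.3 on $A$ and then Proposition 2.2. □

This gives an exact characterization by a standard scalarization argument.

**Theorem 3.1** (ε-Optimality theorem) *Assume (CQ). Let $\Phi$ be a criterion, $\bar x\in A$ and $\epsilon\ge0$. Put $\bar r=\Phi(R(\bar x))-\epsilon$ and $T=\operatorname{cl}\{t\in\mathbb R^k_+:\Phi(t)<\bar r\}$. The following are equivalent:*

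(i) *$\bar x$ is an ε-solution of (RFP);*

(ii) *for each $t\in T$, conditions (4) and (5) hold at $y=\bar x$ for some $\alpha\in\mathbb R^k_+\setminus\{0\}$, $w$, $\lambda$ and nonnegative errors.*

*Suppose also that each $\mathcal U_j$ is convex, $f_j(x,\cdot)$ is concave and $g_j(x,\cdot)$ is convex. Then (i) is equivalent to:*

(iii) *statement (ii) holds with $D_j(\cdot,t_j)$ replaced, in both (4) and (5), by $f_j(\cdot,u_j)-t_jg_j(\cdot,u_j)$ for some $u_j\in\mathcal U_j$ depending on $t$.*

*Proof* [(i) ⇒ (ii)] Suppose that $R(x)<t$ for some $x\in A$ and $t\in T$. Then $R(x)<t'$ for some $t'$ with $\Phi(t')<\bar r$, which contradicts (i). So Lemma 3.1 gives a multiplier for each $t\in T$.

[(ii) ⇒ (i)] If $x\in A$ and $\Phi(R(x))<\bar r$, then $t=R(x)+\gamma\mathbf 1\in T$ for small $\gamma>0$. By Lemma 3.1 this $t$ has no multiplier.

[(ii) ⇔ (iii)] Consider

$$
\sum_j\alpha_j\big(f_j(x,u_j)-t_jg_j(x,u_j)\big)+\sum_i\lambda_ih_i(x,w_i).
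$$

This function is continuous, convex in $x\in C$, and concave in $u$ on the compact convex set $\prod_j\mathcal U_j$. By the minimax theorem [20], $\inf_x\max_u=\max_u\inf_x$. Thus (3) holds exactly when the function is nonnegative on $C$ for one fixed $u$. Now use Lemma 2.2. □

**Remark 3.1** In the setting of [1], with $\bar r>0$, we have $T=[0,\bar r]$. A multiplier for $\bar r$ also serves all smaller levels, and we may take $\alpha=1$. Moreover, $D_1(\bar x,\bar r)=\epsilon G_1(\bar x)$. Splitting $F_1-\bar rG_1$ by Proposition 2.1 gives Theorem 3.2 of [1].

For $k\ge2$, Theorem 3.1 uses infinitely many multipliers. We now replace them by a finite family. Assume (H). For a family $\mathcal M=\{(\alpha^\nu,t^\nu,w^\nu,\lambda^\nu)\}_{\nu=1}^N$ of multipliers, let $S(\mathcal M)$ be the set of $s\in[0,\rho]^k$ for which some $b\in[1,e^L]^k$ satisfies

$$
\sum_j\alpha_j^\nu b_j\,[s_j-t_j^\nu]_\theta\ge0\qquad(\nu=1,\dots,N).\tag{6}
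$$

Put

$$
d_\Phi(\mathcal M)=\inf\{\Phi(s):s\in S(\mathcal M)\}.
$$

This problem has $2k$ variables and involves neither $x$ nor the uncertain parameters.

For $x\in A$, write $b_j(x)=G_j(x)/\min_lG_l(x)$. By (2) and (3), the pair $(R(x),b(x))$ satisfies (6). Hence

$$
R(A)\subset S(\mathcal M),\qquad d_\Phi(\mathcal M)\le\operatorname{val}(\Phi).\tag{7}
$$

The estimate (2) behind this definition cannot be improved under (H). It is an equality for all $t\ge0$ if $(f_j(x,u),g_j(x,u))$ takes just the values $(s_jb_j,b_j)$ and $e^\theta(s_jb_j,b_j)$.

We index multipliers by prescribing the quantities $\alpha_j/(b_je^{Mt_j})$, for a suitable constant $M$. The idea is adapted from Minty's parametrization of a monotone graph [21]. Weights depending on the denominators also occur in the parametric method of [22] for sums of ratios. The next lemma shows that every positive prescription can be met.

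**Lemma 3.2** *Assume (H) with $\rho=1$, and let $E=\operatorname{cl}\{(R(x),b(x)):x\in A\}$. For each $M\ge0$ and each vector $\hat\omega>0$, there is $(t,\beta)\in E$ such that*

$$
\sum_j\hat\omega_j\beta_je^{Mt_j}D_j(y,t_j)\ge0\qquad\text{for all }y\in A.
$$

*Proof* For large integers $l$, the set $A_l=\{x\in A:\|x\|\le l\}$ is nonempty, compact and convex. On it, apply Proposition 2.4 to

$$
\psi(x,y)=\sum_j\hat\omega_jb_j(x)e^{MR_j(x)}D_j(y,R_j(x)).
$$

This function is continuous in $x$ and convex in $y$, and it vanishes for $y=x$ by Lemma 2.1. We obtain $x_l\in A_l$ with $\psi(x_l,\cdot)\ge0$ on $A_l$. Since $E$ is compact, a subsequence of $(R(x_l),b(x_l))$ converges to some $(t,\beta)\in E$. Pass to the limit for each fixed $y\in A$. □

Next we choose finitely many prescriptions.

**Lemma 3.3** *Let $0<\eta\le1$, and suppose that $\xi:=\sqrt{(1+L)\eta}+\theta\le1$. Put $M=600\xi^2/\eta$. There is a set $\Omega$ of at most $(7000\xi/\eta)^{k-1}$ positive vectors with the following property.*

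*Every nonzero vector in $\mathbb R^k_+$ has a positive multiple $\omega$ for which some $\hat\omega\in\Omega$ satisfies*

$$
\sum_j\big(P_j[t_j-s_j]_\theta+Q_j[s_j-t_j]_\theta\big)\le\frac\eta2\sum_jP_j\tag{8}
$$

*for all $s,t\in[0,1]^k$ and $b,\beta\in[1,e^L]^k$. Here*

$$
P_j=\omega_jb_j\beta_je^{Ms_j},\qquad Q_j=\hat\omega_jb_j\beta_je^{Mt_j}.
$$

*Proof* Scale the given vector so that its largest coordinate is $1$. Then multiply it by a power of $2$ to obtain $\omega$ with $k\le\sum_j\omega_j<2k$. Define

$$
v_j=\operatorname{arsinh}(e^M\sqrt{\omega_j}),\qquad n_j=\max\{1,\lceil v_j/\xi\rceil\},\qquad \hat\omega_j=e^{-2M}\sinh^2(n_j\xi).
$$

Then $\hat\omega\ge\omega$ and $\hat\omega>0$. Let $\Omega$ consist of all vectors $\hat\omega$ obtained in this way.

We first count them. The largest coordinate of $\omega$ is a power of $2$ in $[1,2k)$. So there are at most $k^2\le4^{k-1}$ choices for its position and value. The other $k-1$ coordinates have sum at most $2(k-1)$, and

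$$
v_j\le M+\log(1+2\sqrt{\omega_j})\le M+1+\omega_j.
$$

Over these coordinates, the nonnegative integers $n_j-1$ therefore have sum at most $(k-1)B$, where $B=(M+3)/\xi$. The number of such integer vectors is at most

$$
\binom{\lfloor(k-1)B\rfloor+k-1}{k-1}\le\big(e(1+B)\big)^{k-1}.
$$

Since $\xi\le1\le\xi^2/\eta$, we have $1+B\le(M+4)/\xi\le604\xi/\eta$. The bound on $|\Omega|$ follows from $4\cdot604e<7000$.

Now let $T_j$ be the $j$th term on the left of (8). We claim that

$$
T_j\le\frac{150\xi^2}{M}(P_j+1)=\frac\eta4(P_j+1).\tag{9}
$$

Note that $M\ge600(1+L)$, so $e^{2L-M}\le e^{-M/2}\le1/M$.

Suppose that $n_j=1$. Then $\omega_j\le\hat\omega_j\le1.4\,\xi^2e^{-2M}$. At most one of the two summands of $T_j$ is positive, and $\theta\le1$. Hence

$$
T_j\le e\max\{P_j,Q_j\}\le1.4e\,\xi^2e^{2L-M}\le4\xi^2/M.
$$

Suppose that $n_j\ge2$, so that $v_j>\xi$. Put $\kappa=\log(\hat\omega_j/\omega_j)\ge0$ and $\gamma=\theta+\kappa$. The derivative of $\log\sinh$ is the decreasing function $\coth$, so $\kappa\le2\xi\coth v_j$. Consequently,

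$$
\kappa\le2\xi\coth\xi\le2\coth1<3,\qquad \kappa^2\le4\xi^2\Big(1+\frac{e^{-2M}}{\omega_j}\Big).
$$

Also $P_je^{-2M}/\omega_j\le e^{2L-M}\le1$ and $\gamma^2\le2\xi^2+2\kappa^2$. It follows that

$$
\gamma<4,\qquad P_j\gamma^2\le10\xi^2(P_j+1).
$$

Let $z=|t_j-s_j|$. Since $Q_j=P_je^{\kappa+M(t_j-s_j)}$,

$$
T_j=\begin{cases}P_jz\,(e^\theta-e^{\kappa+Mz}),&t_j\ge s_j,\\ P_jz\,(e^{\gamma-Mz}-1),&t_j<s_j.\end{cases}
$$

Both expressions are nonpositive if $Mz\ge\gamma$. Otherwise, by the mean value theorem, both are at most

$$
P_je^\gamma z(\gamma-Mz)\le\frac{e^4P_j\gamma^2}{4M}\le\frac{150\xi^2}{M}(P_j+1).
$$

This proves (9). Summing over $j$ and using $\sum_jP_j\ge\sum_j\omega_j\ge k$ gives (8). □

We can now prove the main theorem.

**Theorem 3.2** (Finite ε-optimality theorem) *Assume (CQ) and (H). Let $0<\eta\le1$, and let $\Lambda$ be given by (1). For some*

$$
N\le(7000\Lambda)^{k-1},
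$$

*there are a family $\mathcal M$ of $N$ multipliers and points $x^1,\dots,x^N\in A$ such that the following hold for every criterion $\Phi$, every $\epsilon\ge0$ and every $\bar x\in A$.*

(i) *If $\Phi(R(\bar x))-\epsilon\le d_\Phi(\mathcal M)$, then $\bar x$ is an ε-solution of (RFP).*

(ii) *If $\bar x$ is an ε-solution of (RFP), then $\Phi(R(\bar x))-\epsilon\le d_\Phi(\mathcal M)+\rho\eta$.*

(iii) *The set $X=\operatorname{co}\{x^1,\dots,x^N\}$ contains a $\rho\eta$-solution of (RFP).*

*Proof* It suffices to construct $\mathcal M$ and $X$ so that

$$
\text{for each }s\in S(\mathcal M)\text{ there is }x\in X\text{ with }R(x)<s+\rho\eta\mathbf 1.\tag{10}
$$

Indeed, (7) and (10) give, for every criterion,

$$
d_\Phi(\mathcal M)\le\operatorname{val}(\Phi)\le\min_{x\in X}\Phi(R(x))\le d_\Phi(\mathcal M)+\rho\eta,\tag{11}
$$

and (i)–(iii) follow. To prove (10), we divide the numerators by $\rho$ and so assume $\rho=1$. Let $\xi=\sqrt{(1+L)\eta}+\theta$, so that $\Lambda=\min\{\xi,1\}/\eta$.

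*Case 1: $\xi\le1$.* Take $M$ and $\Omega=\{\hat\omega^1,\dots,\hat\omega^N\}$ from Lemma 3.3. For each $\nu$, take $(t^\nu,\beta^\nu)\in E$ from Lemma 3.2, and put

$$
\alpha_j^\nu=\hat\omega_j^\nu\beta_j^\nu e^{Mt_j^\nu}.
$$

Proposition 2.2 completes $(\alpha^\nu,t^\nu)$ to a multiplier. These multipliers form $\mathcal M$. By the definition of $E$ and uniform continuity, we can choose $x^\nu\in A$ with

$$
b_j(x^\nu)[R_j(x^\nu)-\tau]_\theta\le\beta_j^\nu\Big([t_j^\nu-\tau]_\theta+\frac\eta4\Big)\qquad(0\le\tau\le2,\ j=1,\dots,k).\tag{12}
$$

Let $s\in S(\mathcal M)$, with $b$ as in (6), and suppose that (10) fails for $s$. By Lemma 2.1 and Proposition 2.3, there is $\alpha'\in\mathbb R^k_+\setminus\{0\}$ with

$$
\sum_j\alpha'_jD_j(x^\nu,s_j+\eta)\ge0\qquad\text{for all }\nu.\tag{13}
$$

Put $\omega_j=\alpha_j'e^{-Ms_j}/b_j$. After rescaling $\alpha'$, Lemma 3.3 provides an index $\nu$ for which (8) holds with $\hat\omega=\hat\omega^\nu$, $t=t^\nu$ and $\beta=\beta^\nu$. For these choices,

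$$
P_j=\alpha'_j\beta_j^\nu,\qquad Q_j=\alpha_j^\nu b_j.
$$

From (13), (2) and (12) we obtain

$$
0\le\sum_jP_j\Big([t_j^\nu-s_j-\eta]_\theta+\frac\eta4\Big)\le\sum_jP_j[t_j^\nu-s_j]_\theta-\frac{3\eta}4\sum_jP_j.
$$

By (6), $\sum_jQ_j[s_j-t_j^\nu]_\theta\ge0$. Thus the left side of (8) is at least $\frac{3\eta}4\sum_jP_j$. This contradicts (8), since $\sum_jP_j>0$.

*Case 2: $\xi>1$.* Here we use the grid argument of [10]. Let $m=\lceil1/\eta\rceil$, and consider the grid

$$
\{1/m,\dots,(m+1)/m\}^{k-1}\times\{0,1/m,\dots,(m+1)/m\}.
$$

Call a grid point $t$ *attained* if $R(x)<t$ for some $x\in A$. There are $(m+1)^{k-1}\le(3/\eta)^{k-1}$ columns parallel to the last axis. In each column the unattained points form a nonempty initial segment.

Let $t^\nu$ be the highest unattained point of column $\nu$, and take a multiplier for it from Lemma 3.1. If the column has a next point, let $x^\nu$ attain that point. Otherwise choose any $x^\nu\in A$.

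Given $s\in S(\mathcal M)$, take the grid point $t$ with $s<t\le s+\mathbf 1/m$, and let $\nu$ be its column. If $t$ were unattained, then $s<t\le t^\nu$, which contradicts (6). So $t$ is attained, and $R(x^\nu)<t\le s+\eta\mathbf 1$. □

**Remark 3.2** Take $\Phi(s)=\max_j(s_j-R_j(\bar x))$. Then $\bar x$ is an ε-solution exactly when no $x\in A$ has $R(x)<R(\bar x)-\epsilon\mathbf 1$. So the family $\mathcal M$ also tests the weak ε-efficiency of every feasible point, within $\rho\eta$.

To show that the bound is sharp, we need a packing estimate. Write $\operatorname{av}(y)=\frac1k\sum_jy_j$ and $\|y\|_{\rm av}=\frac1k\sum_j|y_j|$.

**Lemma 3.4** *Let $k\ge2$ and $\Delta>0$. The set $Z=\{y\in[0,\frac12]^k:\operatorname{av}(y)=\frac14\}$ has a finite subset $Y$ with $|Y|\ge(16\Delta)^{-(k-1)}$ and $\|y-y'\|_{\rm av}\ge\Delta$ for distinct $y,y'\in Y$.*

*Proof* Let $d=k-1$, and project $Z$ onto the first $d$ coordinates. The image is the part of $[0,\frac12]^d$ where the coordinate sum lies in the interval of length $\frac12$ centered at $d/4$. A sum of $d$ independent uniform variables on $[0,\frac12]$ has a symmetric unimodal density, and $d$ intervals of length $\frac12$ cover its range. Hence the image has volume at least $2^{-d}/d$.

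Let $Y$ be a maximal $\Delta$-separated subset of $Z$. The image is covered by $|Y|$ balls of $\ell_1$-radius $k\Delta$, each of volume $(2k\Delta)^d/d!$. Thus $|Y|\ge d!/(d(4k\Delta)^d)$. Finally, $d!\ge(k/e)^d$ and $d\le(4/e)^d$. □

**Theorem 3.3** (Sharpness) *Let $k\ge2$, $L,\theta\ge0$, $\rho=1$ and $0<\eta\le\frac14$.*

(i) *There are data satisfying (CQ) and (H), and a criterion $\Phi$, such that every family $\mathcal M$ of multipliers with $d_\Phi(\mathcal M)\ge\operatorname{val}(\Phi)-\eta$ has at least $(\Lambda/512)^{k-1}$ members.*

(ii) *If $\theta>0$, there are linear data with interval uncertainty, satisfying (CQ) and (H), for which property* (iii) *of Theorem 3.2 requires at least $(\min\{\theta,1\}/(160\eta))^{k-1}$ points.*

*Proof* In both parts the only constraint function is $h\equiv-1$. Then $A=C$ and $K=\operatorname{epi}\delta_C^*$, so (CQ) holds.

(i) Put

$$
\Lambda_1=\min\Big\{\sqrt{\frac{1+L}\eta},\frac1\eta\Big\},\qquad \Lambda_2=\frac{\min\{\theta,1\}}\eta,\qquad \Delta=\frac{16}{\max\{\Lambda_1,\Lambda_2\}},\qquad \mu=1-e^{-\theta/2}.
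$$

Since $\Lambda\le\Lambda_1+\Lambda_2$, we have $\Delta\le32/\Lambda$. Define functions $a,c,\Gamma$ on $\mathbb R_+$ by the following table.

| Case | $a(z)$ | $c(z)$ | $\Gamma(z)$ |
|---|---|---|---|
| (A) $\Lambda_1\ge\Lambda_2$, $L\le1$ | $(e^z-1)/2$ | $1$ | $\log\cosh(z/2)$ |
| (B) $\Lambda_1\ge\Lambda_2$, $L>1$ | $ze^{Lz}$ | $e^{Lz}$ | $L^{-1}\log\cosh(Lz/2)$ |
| (C) $\Lambda_1<\Lambda_2$ | $z$ | $1$ | $\mu z/2$ |

In each case $\Gamma$ is convex and increasing, and

$$
\Gamma(\Delta)\ge3\eta.\tag{14}
$$

In case (C), this follows from $\mu\ge0.39\min\{\theta,1\}$. In cases (A) and (B), put $\ell=\max\{1,L\}\ge(1+L)/2$. The inequality $\operatorname{arcosh}(e^z)\le z+\sqrt{2z}$ shows that $\Gamma\ge3\eta$ at the point $6\eta+2\sqrt{6\eta/\ell}$. This point is at most $13/\Lambda_1\le\Delta$, which gives (14).

Let $C\subset\mathbb R^{2k}$ be the convex hull of the compact set of points

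$$
p(y)=(a(y_1),\dots,a(y_k),c(y_1),\dots,c(y_k)),\qquad y\in[0,1]^k,\quad\operatorname{av}(y)\ge\tfrac14+3\eta.
$$

Take $f_j(x)=x_j$ and $g_j(x)=x_{k+j}$. Then (H) holds. With $\chi=a/c$, the function

$$
\Phi(s)=\frac1{2k}\sum_j\chi^{-1}(s_j)
$$

is a criterion.

Any finitely supported random variable $z$ in $[0,1]$ satisfies $\mathbb Ea(z)/\mathbb Ec(z)\ge\chi(\mathbb Ez)$. This is Jensen's inequality in cases (A) and (C). In case (B) it holds because $z$ and $e^{Lz}$ have nonnegative covariance. Therefore $\operatorname{val}(\Phi)\ge\frac18+\frac32\eta$.

Take $Y$ from Lemma 3.4, and let $d_\Phi(\mathcal M)\ge\operatorname{val}(\Phi)-\eta$. For $y\in Y$, the vector $(\chi(y_j))_j$ has $\Phi$-value $\frac18$, so it is not in $S(\mathcal M)$. Hence some member of $\mathcal M$, with first components $(\alpha,t)$, satisfies

$$
\sum_j\alpha_jc(y_j)[\chi(y_j)-t_j]_\theta<0.\tag{15}
$$

Suppose that one member satisfies (15) for two distinct points $y,y'\in Y$. Put

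$$
y_j''=\tfrac12(y_j+y_j')+\Gamma(|y_j-y_j'|).
$$

Each $y_j''$ lies between $y_j$ and $y_j'$. By Jensen's inequality and (14), $\operatorname{av}(y'')\ge\frac14+3\eta$, so $p(y'')\in C$. We claim that

$$
\sum_j\alpha_j\big(a(y_j'')-t_jc(y_j'')\big)<0.\tag{16}
$$

In cases (A) and (B), we have

$$
c(y_j'')=\tfrac12\big(c(y_j)+c(y_j')\big),\qquad a(y_j'')\le\tfrac12\big(a(y_j)+a(y_j')\big).
$$

The second relation is an equality in (A), and in (B) it follows from the convexity of $c\mapsto c\log c$. Averaging the two inequalities (15) and using $[z]_\theta\ge z$ gives (16).

In case (C), use $e^{-\theta/2}[z]_\theta\ge z+\mu|z|$. It gives

$$
\tfrac12e^{-\theta/2}\big([y_j-t_j]_\theta+[y'_j-t_j]_\theta\big)\ge y_j''-t_j,
$$

and (16) follows again.

Inequality (16) contradicts (3) at $p(y'')$. Hence $|\mathcal M|\ge|Y|\ge(\Lambda/512)^{k-1}$.

(ii) Put $\vartheta=\min\{\theta,1\}$, and take $Y$ from Lemma 3.4 with $\Delta=10\eta/\vartheta$. Let $C$ be the unit simplex of $\mathbb R^Y$, and set

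$$
\mathcal U_j=[1,e^\vartheta]^Y,\qquad f_j(x,u)=\sum_{y\in Y}u_yy_jx_y,\qquad g_j(x,u)=\sum_{y\in Y}u_yx_y.
$$

On $C$ we have $R_j\le\frac12$, $G_j=1$ and $F_j=e^\vartheta\sum_yy_jx_y\le e^\vartheta R_j$. So (H) holds. Moreover, $D_j(x,t)=\sum_yx_y[y_j-t]_\vartheta$.

Fix $y\in Y$, and let $x$ be an $\eta$-solution for the criterion $\max_j(s_j-y_j)$. The vertex indexed by $y$ has objective value $0$. Hence $R(x)\le y+\eta\mathbf 1$, and Lemma 2.1 gives

$$
\sum_{y'\in Y}x_{y'}\,\frac1k\sum_j[y_j'-y_j-\eta]_\vartheta\le0.
$$

The coefficient of $x_y$ is $-\eta$. Since $\operatorname{av}(y'-y)=0$, every other coefficient is at least $(e^\vartheta-1)\Delta/2-e^\vartheta\eta\ge2\eta$. Thus $x_y\ge2/3$.

If $x\in\operatorname{co}\{x^1,\dots,x^N\}$, then $x_y^\nu\ge2/3$ for some $\nu$. A point of the simplex has at most one such coordinate. Therefore $N\ge|Y|$. □

**Remark 3.3** Fix $k\ge2$, $L$ and $\theta$, and let $\eta\to0$. The worst-case number of multipliers has order $\eta^{-(k-1)/2}$ if $\theta=0$, and order $\eta^{-(k-1)}$ if $\theta>0$. Part (i) of Theorem 3.3 refers to the test (6), which uses only the multipliers and the constants in (H). Part (ii) does not refer to this test, and it shows that coupling also forces the larger exponent in the primal problem.

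## 4 ε-Duality theorems

Under (H), conditions (4) and (5) lead to the following dual problem with $N$ multipliers:

$$
\begin{aligned}
\text{(RFD)}_N\qquad\max\ \ &r\\
\text{s.t.}\ \ &y\in C,\quad\mathcal M=\{(\alpha^\nu,t^\nu,w^\nu,\lambda^\nu)\}_{\nu=1}^N,\quad\alpha^\nu\in\mathbb R^k_+\setminus\{0\},\quad t^\nu\in\mathbb R^k_+,\\
&\text{each member of }\mathcal M\text{ satisfies (4) and (5) at }y,\\
&r\le d_\Phi(\mathcal M).
\end{aligned}
$$

A feasible point of a dual problem is an ε-solution if no feasible value exceeds its value by more than $\epsilon$.

**Theorem 4.1** (Weak duality theorem) *Assume (H). If $x\in A$ and $(y,\mathcal M,r)$ is feasible for $\mathrm{(RFD)}_N$, then $\Phi(R(x))\ge r$.*

*Proof* The members of $\mathcal M$ are multipliers by Lemma 2.2. Now use (7). □

**Theorem 4.2** (ε-Strong duality theorem) *Assume (CQ) and (H). Let $0<\eta\le1$ and $N\ge(7000\Lambda)^{k-1}$. Then, for every criterion, the optimal values of (RFP) and $\mathrm{(RFD)}_N$ differ by at most $\rho\eta$. Moreover, there is one family $\mathcal M$ such that, for every criterion $\Phi$, every $\epsilon\ge0$ and every ε-solution $\bar x$ of (RFP), the point*

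$$
\big(\bar x,\ \mathcal M,\ \Phi(R(\bar x))-\epsilon-\rho\eta\big)
$$

*is an $(\epsilon+\rho\eta)$-solution of $\mathrm{(RFD)}_N$.*

*Proof* Take $\mathcal M$ from Theorem 3.2, repeating members if necessary. Its members satisfy (4) and (5) at every point of $C$. The bound on the gap follows from (11) and Theorem 4.1. The displayed point is feasible by Theorem 3.2(ii). By Theorem 4.1, no feasible value exceeds $\Phi(R(\bar x))$. □

**Remark 4.1** Let $k\ge2$ and $m=N^{1/(k-1)}/7000\ge1$. Under (CQ) and (H), solving $\Lambda\le m$ for $\eta$ bounds the duality gap by

$$
\rho\min\Big\{\frac1m,\ \frac{4(1+L)}{m^2}+\frac{2\theta}m\Big\}.
$$

Theorem 3.3(i) shows that, for $\eta\le1/4$, the requirement on $N$ in Theorem 4.2 is optimal apart from the constant $7000$.

We now return to the setting of [1], where (H) is not needed. There is one ratio $f(x,u)/g(x,v)$, with $(u,v)\in\mathcal U\times\mathcal V$ and $\Phi(s)=s$. We omit the index $j$. The dual problem of [1], which we call (D), maximizes $r\ge0$ over $y\in C$, $w$, $\lambda$ and nonnegative errors, subject to

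$$
0\in\partial_{\epsilon_1}F(y)+\partial_{\epsilon_2}(-rG)(y)+\sum_i\partial_{\epsilon_i'}\big(\lambda_ih_i(\cdot,w_i)\big)(y)+N_C^{\epsilon_0}(y),\tag{17}
$$

$$
F(y)-rG(y)\ge\epsilon G(y),\qquad \hat\epsilon\le\epsilon G(y)+\sum_i\lambda_ih_i(y,w_i).\tag{18}
$$

Here $\hat\epsilon=\epsilon_0+\epsilon_1+\epsilon_2+\sum_i\epsilon_i'$. It is shown in [1] that $R(x)\ge r-\epsilon$ for feasible points, and that an ε-solution of (RFP) yields a $2\epsilon$-solution of (D).

Replacing $F$ and $G$ in (17) by $f(\cdot,u)$ and $g(\cdot,v)$, with $(u,v)\in\mathcal U\times\mathcal V$ as new variables, gives a problem (D′). This is the dual built from Theorem 3.3 of [1], and Remark 4.1 there asks whether it satisfies ε-weak duality. Let (D″) be (D′) with (18) replaced by

$$
\hat\epsilon\le f(y,u)-rg(y,v)+\sum_i\lambda_ih_i(y,w_i).\tag{19}
$$

**Theorem 4.3** *In the setting just described, the following hold.*

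(i) *Every feasible value $r$ of (D) or (D″) satisfies $r\le R(x)$ for all $x\in A$.*

(ii) *Assume (CQ). If $\bar x$ is an ε-solution of (RFP) and $\bar r=R(\bar x)-\epsilon\ge0$, then (D) has an ε-solution with $y=\bar x$ and $r=\bar r$. The same holds for (D″) if $\mathcal U$ and $\mathcal V$ are convex, $f(x,\cdot)$ is concave and $g(x,\cdot)$ is convex.*

*Proof* (i) By Lemma 2.2, conditions (17) and (18) imply that $F-rG+\sum_i\lambda_ih_i(\cdot,w_i)\ge0$ on $C$. The constraints of (D″) imply the same inequality, because $f(\cdot,u)-rg(\cdot,v)\le F-rG$. Hence $F\ge rG$ on $A$.

(ii) Lemma 3.1 gives a multiplier $(1,\bar r,w,\lambda)$. Since $F(\bar x)-\bar rG(\bar x)=\epsilon G(\bar x)$, Lemma 2.2 yields (17) and (18) at $\bar x$. For (D″), first choose $(u,v)$ by the minimax argument in the proof of Theorem 3.1, and then apply Lemma 2.2. By (i), every feasible value is at most $R(\bar x)=\bar r+\epsilon$. □

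The last example shows that the question about (D′) has a negative answer, and that the constant $\epsilon$ for (D) is optimal.

**Example 4.1** Let $C=\mathbb R_+$, $\mathcal U=[0,1]$, $f(x,u)=1+ux$, $g\equiv1$ and $h\equiv-1$. Then (CQ) holds, $R(x)=1+x$ on $C$, and the optimal value is $1$.

In (D′), take any $y>\epsilon$, with $u=0$, $\lambda=0$, all errors zero, and $r=1+y-\epsilon$. The inclusion holds because $f(\cdot,0)$ and $g$ are constant. The first relation in (18) holds with equality, and the second reads $0\le\epsilon$. Thus (D′) is unbounded above, and ε-weak duality fails for every $\epsilon\ge0$.

These points $y$ satisfy conditions (12)–(14) of [1] but are not ε-solutions. So the implication (ii) ⇒ (i) in Theorem 3.3 of [1] fails as printed. Replacing its condition (14) by (19) repairs it.

Now let $0\le\epsilon\le1$ and $\bar x=0$, which is an ε-solution. By (18), every feasible point of (D) with $y=0$ has $r\le1-\epsilon$. On the other hand, $y=\epsilon$ and $r=1$ are feasible with $\lambda=0$, $\epsilon_0=\epsilon$ and all other errors zero, because $1\in\partial F(\epsilon)$ and $-1\in N_C^\epsilon(\epsilon)$. Hence the accuracy $\epsilon$ for (D) in Theorem 4.3(ii) cannot be reduced.
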